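\documentclass[11pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\framed}[1]{\begin{center}\fbox{\begin{minipage}{0.96\linewidth}#1\end{minipage}}\end{center}}
\newcommand{\para}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\def\eps{\epsilon}
\def\real{\mathbb{R}}
\def\Ex{\mathbf{E}}
\def\Pr{\mathbf{Pr}}
\def\Iso{\mathcal{I}}
\def\C{\mathcal{C}}
\def\N{\mathcal{N}}
\def\Fr{\mathrm{F}}

\title{Data Reconstruction under Adversarial Gradient Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed learning with adversarial gradient perturbations, a client protects its data by moving each reported gradient by up to $\eps$. The accuracy lost in this way is known. We determine the protection gained, for logistic regression. Suppose that a client holds $m$ records with linearly independent feature vectors. We give a polynomial-time server that, without side information and against every perturbation strategy, recovers all but $\tilde O(1+\eps^2m^2)$ of these vectors. The precision and the conditioning of the data enter only through logarithms, and the bound is optimal up to logarithmic factors. With unlimited queries the count drops to $\Theta(\eps m)$; for arbitrary data, everything that stays hidden lies in a subspace of dimension at most $8\eps m$. It follows that any $\eps$ large enough to protect half of the records leaves a worst-case accuracy that is, up to logarithms, no better than what one client achieves by training alone.
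\end{abstract}

\section{Introduction} \label{sec:intro}

A client in a distributed learning system keeps its records and releases only gradients. As gradients can leak the records, the client may wish to distort them. Sangsiri and Tao \cite{st26} gave clients the greatest possible freedom to do so: in their model of {\em distributed learning with adversarial gradient perturbations} (DLAGP), any reply within distance $\eps$ of the truth is allowed. They determined what this freedom costs. For smooth convex losses with a minimizer of norm at most $R$, the best sub-optimality gap that a server can guarantee is $\Theta(\eps R)$. Privacy is the reason for paying this cost, but they did not analyze how much privacy it buys. That is the subject of this paper.

We work with logistic regression with an intercept, the binary cross-entropy setting in the experiments of \cite{st26}. Each of $n$ clients holds $m$ {\em records} $(x_1,y_1),\dots,(x_m,y_m)$. A label $y_j$ is 0 or 1. A {\em feature vector} $x_j\in\real^d$ has last coordinate 1 and norm at most $\sqrt2$.\footnote{$\norm{\cdot}$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\norm{\cdot}_\Fr$ is the Frobenius norm.} With $\sigma(s)=1/(1+e^{-s})$, the client's loss and its gradient are
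\begin{equation} \label{eq:loss}
\ell(w)=\frac1m\sum_{j=1}^m\Big(\ln\big(1+e^{\ip{w}{x_j}}\big)-y_j\ip{w}{x_j}\Big),
\qquad
\nabla\ell(w)=\frac1m\sum_{j=1}^m\big(\sigma(\ip{w}{x_j})-y_j\big)x_j .
\end{equation}
The learning objective $f$ is the average of the $n$ losses. The only interaction is the primitive of \cite{st26}:

\begin{center}\begin{minipage}{0.85\linewidth}
{\bf Approximate Gradient Query:} A client receives a point $w\in\real^d$ from the server and returns any vector within distance $\eps$ of $\nabla\ell(w)$.
\end{minipage}\end{center}

\noindent The client has unlimited computing power. It knows the server's algorithm, the history, and all the coins that the server has tossed so far. The server knows $m$, $d$ and $\eps$, and may choose its queries in order to learn the records. We ask:
\begin{itemize}
\item {\bf Q1:} How many of its feature vectors can a client keep from the server?
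\item {\bf Q2:} If $\eps$ is large enough to protect half of them, how small a sub-optimality gap can still be guaranteed?
\end{itemize}

\para{Our Results and Implications.} For $\kappa\ge1$, call a record {\em $\kappa$-isolated} if its feature vector is at distance at least $1/\kappa$ from the span of the client's other feature vectors. If the feature vectors are linearly independent, which is the generic case when $m\le d$, every record is $\kappa$-isolated with $1/\kappa$ at least the minimum of 1 and the smallest singular value of the data matrix. For a precision $\eta\in(0,1)$, let
\[
E=\max\{1,\eps m\},\qquad \Lambda=\ln(3md\kappa/\eta).
\]
\begin{itemize}
\item Answers for {\bf Q1} --- Our main result is a server that runs in time polynomial in $m$, $d$, $\Lambda$ and, on every dataset, recovers to precision $\eta$ all but
\begin{equation} \label{eq:main}
O(E^2\Lambda^6)
\end{equation}
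of the $\kappa$-isolated feature vectors. For fixed-precision data, rounding makes the recovery exact. One record contributes only $O(1/m)$ to the gradient, yet the attack succeeds with $\eps$ nearly as large as $1/\sqrt m$.

The bound is optimal up to logarithmic factors: against $Q$ queries, a client can hide $\Omega(\eps^2m^2/\log Q)$ random records.

With unlimited queries, the server identifies, on every dataset, all the feature vectors outside one subspace of dimension at most $8\eps m$. This is optimal up to a constant factor.

\item Answer for {\bf Q2} --- If the records are $\kappa$-isolated and $m\gg\Lambda^6$, protecting half of them requires $\eps=\Omega(1/(\sqrt m\Lambda^3))$. With such an $\eps$, no server can guarantee a gap below $\Omega(\min\{1,R/(\sqrt m\Lambda^3)\})$ on logistic losses, however many clients take part. On i.i.d.\ data, a client that never communicates already attains $O(R/\sqrt m)$.
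\end{itemize}

\section{Related Work} \label{sec:related}

The theory of reconstruction attacks began with Dinur and Nissim \cite{dn03}. Suppose that subset sums of $m$ secret bits are released with additive error $E$. Exponentially many queries then reveal all but $O(E)$ bits, and polynomially many reveal all but $O(E^2)$ \cite{dn03,dmt07,dy08}. These attacks must be able to address the individual rows. Kasiviswanathan, Rudelson and Smith \cite{krs13} extended them to logistic regression and other $M$-estimators, and Muthukrishnan and Nikolov \cite{mn12} to halfspace counts. In both extensions the feature vectors are public and one bit per record is secret. We obtain the same two thresholds, up to logarithms, when the feature vectors themselves are the secret.

Gradient inversion \cite{zlh19} targets the features. An active server can isolate single records by sweeping a bias term \cite{fgc22,dnxn25,dxnn26}. Wang, Lee and Lei \cite{wll23} gave a provable attack on wide two-layer networks by tensor decomposition, which \cite{lwcl24} analyzes under several specific defenses. Cairney-Leeming, Bombari and Mondelli \cite{cbm26} located a sharp transition for reconstructing one record under differential privacy when the other records are known.

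Our problem also resembles learning a one-hidden-layer network from queries \cite{ckm21}, with the records as neurons. The difference is that each reply may carry an adaptive error as large as the contribution of nearly $\sqrt m$ neurons. Section~\ref{sec:discussion} continues the comparison and gives the origins of our tools.

\section{Foundation: The Privacy of One Client} \label{sec:one}

This section concerns a single client. We first show what no server can learn, and then give two attacks that match these limits.

\subsection{What Can Be Hidden}

\framed{
\begin{theorem} \label{thm:hide}
(a) If $k\le\eps m/\sqrt2$, the client can answer all queries without looking at $k$ of its records.

(b) Suppose that $k$ of the records are drawn i.i.d.\ from a distribution known to the client, independently of the other records, and that $k\le\eps^2m^2/(8\ln(2Q/\delta))$. The client has a legal strategy such that, against any server making $Q$ queries, the transcript coincides with probability at least $1-\delta$ with one that is independent of these $k$ records.
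\end{theorem}}

\begin{proof}
Each summand of $m\nabla\ell(w)$ has norm at most $\sqrt2$. Omitting $k$ summands proves (a).

For (b), the {\em ideal reply} replaces the $k$ summands by their expectations. The client sends it when it is legal, and sends the true gradient otherwise. Consider the interaction in which all replies are ideal. Its queries are independent of the $k$ records. For each query, the norm of the centered sum of the $k$ summands has expectation at most $\sqrt{2k}$, and changing one record changes it by at most $2\sqrt2$. By McDiarmid's inequality \cite{m89}, it exceeds
\[
\sqrt{2k}+2\sqrt{k\ln(Q/\delta)}\le\sqrt{8k\ln(2Q/\delta)}\le\eps m
\]
with probability at most $\delta/Q$. So with probability at least $1-\delta$ all ideal replies are legal, and the two interactions coincide.
\end{proof}

\subsection{Unlimited Queries}

\framed{
\begin{theorem} \label{thm:unlimited}
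With countably many queries, the server can find a dataset with the following property. The feature vectors whose multiplicities in it and in the client's dataset differ span a subspace of dimension at most $2\lfloor4\eps m\rfloor$.
\end{theorem}}

We use the high-dimensional Sylvester--Gallai theorem of Hansen \cite{h65} and Bonnice and Edelstein \cite{be67}, in the form of \cite[Theorem 14]{ss10}. {\em If a finite set $S\subset\real^d$ of vectors with last coordinate 1 has rank greater than $2(k-1)$, then $S$ contains $k$ linearly independent vectors whose span contains no other vector of $S$.} The case $k=1$ is trivial.

\begin{proof}[Proof of Theorem~\ref{thm:unlimited}]
The server queries every rational $w$ and picks any dataset of $m$ records consistent with the replies. Let $\Delta_x\in\mathbb Z$ be the difference between the two multiplicities of $x$, and let $S=\{x:\Delta_x\ne0\}$. Define $D(w)=\sum_{x\in S}\Delta_x\,\sigma(\ip wx)$. The two gradients are within $2\eps$ of each other at every rational point, hence everywhere. Their last coordinates show that $D$ stays within $2\eps m$ of a constant.

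Suppose that the claim fails, and put $k=\lfloor4\eps m\rfloor+1$. Let $S_0\subseteq S$ consist of the $k$ vectors given by the Sylvester--Gallai theorem. Choose $w_0$ orthogonal to all of $S_0$ and to no vector of $S\setminus S_0$. Choose $u$ with $\ip ux=\mathrm{sign}(\Delta_x)$ for all $x\in S_0$. As $\lambda\to\infty$,
\[
D(\lambda^2w_0+\lambda u)-D(\lambda^2w_0-\lambda u)\longrightarrow\sum_{x\in S_0}|\Delta_x|\ge k>4\eps m ,
\]
which is a contradiction.
\end{proof}

\subsection{A Reconstruction Algorithm} \label{sec:alg}

By Theorem~\ref{thm:hide}(a), the client can erase any record on which the server concentrates. Our attack therefore works on many records at once in every step. Its three stages are specified in Appendices~\ref{app:whiten}--\ref{app:zoom}.

\begin{tabbing}
\hspace{4mm}\=\hspace{6mm}\=\kill
\> {\bf algorithm AGP-recon} $(\kappa,\eta)$\\
\> 1. \> {\em whiten:} find a matrix $W$ that makes most isolated vectors $W^\top x_j$ nearly orthonormal\\
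\> 2. \> {\em separate:} find rough approximations of these vectors, called {\em handles}\\
\> 3. \> {\em zoom:} repeatedly halve the errors of the handles, in parallel\\
\> 4. \> {\bf return} at most one vector per handle
\end{tabbing}

\framed{
\begin{theorem} \label{thm:main}
Fix any dataset and any client strategy, and let $\Iso$ be the set of $\kappa$-isolated records. With probability at least $0.99$, algorithm {\tt AGP-recon} returns a list of at most $2m-|\Iso|+O(E^2\Lambda^4)$ vectors that contains a vector within distance $\eta$ of $x_j$ for all but $O(E^2\Lambda^6)$ records $j\in\Iso$. Its running time and number of queries are polynomial in $m$, $d$, $\Lambda$, and its queries have norm polynomial in $md\kappa/\eta$.
\end{theorem}}

We add some comments before the proof.
\begin{itemize}
\item If all records are isolated, the list also has only $O(E^2\Lambda^6)$ spurious entries.
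\item If the coordinates are multiples of $2^{-b}$, then $\eta=2^{-b-2}$ and rounding give the vectors exactly.
\item The algorithm reads only the last coordinate of each reply.
\item Large queries are necessary. Moving each feature vector by $\eta$ changes $\nabla\ell(w)$ by $O(\eta(1+\norm w))$, so a precision $\eta\ll\eps$ needs queries of norm $\Omega(\eps/\eta)$.
\item Time is counted in real arithmetic. Gaussian sampling, standard scalar functions, eigendecomposition and projection onto an ellipsoid are primitives.
\end{itemize}

\para{Proof of Theorem~\ref{thm:main}.} For a small absolute constant $c_0\le10^{-4}$, define
\[
F=E\Lambda,\qquad \gamma=c_0/\Lambda,\qquad \psi(s)=s\,e^{-s^2/4},\qquad \Gamma(z)=(1+\norm z^2/2)^{-3/2}\,z .
\]
Note that $|\psi|\le0.9$ and $|\psi'|\le1$. A procedure is {\em efficient} if its time and number of queries are polynomial in $m$, $d$, $\Lambda$ and its queries have norm $e^{O(\Lambda)}$. An event holds {\em with high probability} (w.h.p.) if its failure probability can be made at most $(2md\Lambda)^{-c}$ for any constant $c$ by adjusting constants. The procedures below are nested to constant depth, and each makes polynomially many calls. We fix the constants from the outermost procedure inward, so that one union bound covers all calls.

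The first lemma, proved in Appendix~\ref{app:whiten}, turns gradient queries into matrices of which the records are approximate common eigenvectors.

\framed{
\begin{lemma} \label{lmm:whiten}
W.h.p., the server efficiently finds an invertible $W$ with $\norm W\le e^{O(\Lambda)}$ such that the following holds. There are a set $J\subseteq\Iso$ with $|\Iso\setminus J|=O(F^2)$ and, for $1\le i\le m$, vectors $q_i$, scalars $\rho_i>0$ and 3-Lipschitz functions $\psi_i:\real\to[-2,2]$, all determined by $W$ and the data, with these properties.
\begin{itemize}
\item[(a)] $\sum_iq_iq_i^\top\preceq I$. For $j\in J$, $q_j$ is a unit vector orthogonal to every other $q_i$, and $\rho_j=1$, $\psi_j=\psi$.
\item[(b)] $\sum_i\norm{\rho_iW^\top x_i-q_i}^2=O(F^2)$.
\item[(c)] Given $v$ of norm $e^{O(\Lambda)}$, the server can efficiently compute a symmetric $\hat M(v)$ that w.h.p.\ is within Frobenius distance $O(F)$ of $M(v)=\sum_i\psi_i(\rho_i\ip{x_i}v)\,q_iq_i^\top$.
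\end{itemize}
\end{lemma}}

The second lemma, proved in Appendix~\ref{app:separate}, diagonalizes these matrices simultaneously. Afterwards the server can read a separate answer for each record.

\framed{
\begin{lemma} \label{lmm:separate}
W.h.p., the server efficiently finds unit vectors $u_l$, indexed by a set $T$ of handles, such that $(1-\gamma)^2\sum_lu_lu_l^\top\preceq I$ and $|T|\le2m-|\Iso|+O(F^2\Lambda^2)$, with these properties.
\begin{itemize}
\item[(a)] All but $O(F^2\Lambda^4)$ records of $\Iso$ are matched with distinct handles. The feature vector $x_{(l)}$ matched with $l$ satisfies $\norm{W^\top x_{(l)}-u_l}\le3\gamma$.
\item[(b)] Given a $d\times d$ matrix $V$ of norm $e^{O(\Lambda)}$, the server can efficiently {\em probe} $V$, obtaining vectors $o_l$ ($l\in T$). W.h.p., there are $\zeta_l\ge0$ with $\sum_l\zeta_l^2=O(F^2)$ such that every matched $l$ satisfies $\norm{o_l-\Gamma(V^\top x_{(l)})}\le17\gamma+\zeta_l$.
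\end{itemize}
\end{lemma}}

The third lemma, proved in Appendix~\ref{app:zoom}, obtains high precision from these coarse probes.

\framed{
\begin{lemma} \label{lmm:zoom}
W.h.p., the server efficiently outputs at most one vector per handle, such that all but $O(F^2\Lambda^2)$ matched handles $l$ yield a vector within distance $\eta$ of $x_{(l)}$.
\end{lemma}}

The list has at most $|T|$ entries. The number of isolated records that it misses is $O(F^2\Lambda^4)+O(F^2\Lambda^2)=O(E^2\Lambda^6)$. This proves Theorem~\ref{thm:main}.

\subsection{Discussion} \label{sec:discussion}

Attacks that isolate one record \cite{fgc22,dnxn25} or one neuron \cite{ckm21} must resolve its individual contribution. In our setting a perturbation of size $O(1/m)$ erases that contribution. The attack of \cite{krs13} tolerates $o(1/\sqrt m)$ but is given the feature vectors. Theorem~\ref{thm:main} reaches the latter tolerance, up to logarithms, without being given any of them.

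Several tools are borrowed. Theorem~\ref{thm:hide}(b) adapts the tightness argument of \cite{dn03}. Bounding a rank by the Sylvester--Gallai theorem follows work on polynomial identity testing \cite{ks09,ss10}. Using the intercept as a movable threshold follows \cite{fgc22,dnxn25}, and reading weights from Gaussian moments follows \cite{jsa15,wll23}. Our whitening potential is a regularized relative of the scatter estimators in \cite{kt91}, and we minimize it with the early-termination rule of \cite{st26}. Recursive splitting by reweighted covariance matrices appears in \cite{vx15}; the hybrid argument for our soft splitting is of a kind common in the analysis of sequential quantum measurements.

What makes the combination work is that the client's influence is always measured in Frobenius norm, where it is $O(F)$ regardless of $m$ and $d$. Damaging $k$ records by a constant amount costs $\Omega(\sqrt k)$ in that norm.

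\section{Consequences for DLAGP} \label{sec:dl}

\subsection{Answers for Q1}

Suppose that the feature vectors are linearly independent. A subspace of dimension $r$ contains at most $r$ of them. By Theorems~\ref{thm:hide}(a) and~\ref{thm:unlimited}, the number that can be hidden from an unlimited server is between $\min\{m,\lfloor\eps m/\sqrt2\rfloor\}$ and $8\eps m$. The upper bound also holds for $m>d$ vectors in general position, provided that $8\eps m<d$. If each client holds one record, as in the experiments of \cite{st26}, no $\eps<1/4$ hides its feature vector.

For efficient servers, Theorem~\ref{thm:main} gives \eqref{eq:main}. To see that this is nearly tight, take $m$ large and $d=m^3+1$, and draw the first $d-1$ coordinates of each $x_j$ uniformly from $\{\pm(d-1)^{-1/2}\}$. By Hoeffding's inequality, with probability $1-o(1)$ these random parts have pairwise inner products at most $1/(2m)$ in absolute value. All records are then 2-isolated. By the same inequality, a vector chosen independently of $x_j$ is within distance $1/2$ of it with probability $e^{-\Omega(d)}$. Hence, by Theorem~\ref{thm:hide}(b), any server with polynomially many queries and a list of polynomial size misses $\min\{m,\lfloor\Omega(\eps^2m^2/\log m)\rfloor\}$ records with probability $1-o(1)$.

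\subsection{Answer for Q2}

The hard functions of \cite{st26} are not logistic losses. Their two-instance argument does, however, carry over.

\framed{
\begin{lemma} \label{lmm:gap}
Let $R\ge1$, let $m\ge100$ be divisible by 4, and let $\eps\ge1/m$. For every $n$ and every server, there is an instance of \eqref{eq:loss} whose minimizer has norm at most $R$ and on which the expected sub-optimality gap is at least $\min\{1,\eps R\}/50$.
\end{lemma}}

\begin{proof}
Let $\tau=\min\{1,\eps R\}$, and let $\alpha$ be the largest multiple of $2/m$ not exceeding $\sqrt\tau/5$. Then $\alpha\ge\sqrt\tau/10$. Put $\rho=5\alpha/R\le1$. In instance $s\in\{-1,0,1\}$, all clients hold the same data. Half of the feature vectors equal $(\rho,1)$, and a fraction $\frac12+s\alpha$ of these have label 1. The others equal $(-\rho,1)$, with fraction $\frac12-s\alpha$. Thus
\[
f_s(w)=\frac12\sum_\pm\ln\Big(2\cosh\frac{w_2\pm\rho w_1}2\Big)-s\alpha\rho w_1 .
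\]
For $s=\pm1$, the minimizer has norm $2\,\mathrm{artanh}(2\alpha)/\rho\le5\alpha/\rho=R$. The bound $\ln\cosh z\le z^2/2$ gives $\min f_s\le\ln2-2\alpha^2$. As $\alpha\rho\le\eps$, the reply $\nabla f_0(w)$ is legal in both instances. Every output $w$ has $\frac12(f_1(w)+f_{-1}(w))=f_0(w)\ge\ln2$. So the two expected gaps average at least $2\alpha^2\ge\tau/50$.
\end{proof}

Now suppose that $\eps$, which is agreed in advance, must let a client with $m$ isolated records keep half of them from {\tt AGP-recon}. If $m$ is at least a large constant times $\Lambda^6$, Theorem~\ref{thm:main} forces $\eps>1/m$ and $\eps=\Omega(1/(\sqrt m\Lambda^3))$. Lemma~\ref{lmm:gap} then gives a worst-case gap of
\[
\Omega\Big(\min\Big\{1,\ \frac R{\sqrt m\,\Lambda^3}\Big\}\Big)
\]
for every $n$. For comparison, suppose that all records are i.i.d. Uniform convergence for linear predictors \cite[Chapter 26]{sb14} gives $\Ex\sup_{\norm w\le R}|f(w)-\ell(w)|=O(R/\sqrt m)$ for any one client's loss $\ell$. That client minimizes $f$ over the ball to within $O(R/\sqrt m)$ without communicating.

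\section{Conclusions}

For logistic regression on linearly independent features, an $\eps$-bounded perturbation hides about $\eps^2m^2$ of a client's $m$ records from an efficient server, and about $\eps m$ from an unlimited one. A bound on the perturbation therefore cannot, by itself, provide both privacy and a worst-case benefit from collaboration. Further restrictions are needed, such as a cap on the number or the norm of the queries.

Our attack assumes an active server and recovers feature vectors, not labels. Its polynomials and logarithmic factors are large, so it establishes a threshold and is not a practical procedure. We leave open the optimal logarithmic factor, and the efficient recovery of records that are not isolated, in particular of generic records when $m>d$.

\appendix
\section*{Appendix}

Throughout, $g$ is a standard Gaussian scalar, and $\xi,\xi_1,\xi_2,\dots$ are independent standard Gaussian vectors in $\real^d$. Each procedure draws fresh samples.

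\section{Two Estimation Tools} \label{app:tools}

\begin{lemma} \label{lmm:sum}
Let $w\in\real^d$. Let $\phi$ be $O(1)$-Lipschitz, with total variation at most $\upsilon$ on $[-\sqrt2\norm w,\sqrt2\norm w]$, where $\upsilon\ge1$. Then $O(m\upsilon)$ queries of norm $O(m\norm w)$ determine $\sum_j\phi(\ip{x_j}w)$ to within $O(E\upsilon)$.
\end{lemma}

\begin{proof}
The last coordinate of the reply at a point $w'$ gives $\sum_j\sigma(\ip{x_j}{w'})-\sum_jy_j$ to within $E$. Comparing with the reply at $0$ gives $\sum_j\sigma(\ip{x_j}{w'})$ to within $2E$.

Cut the interval at points $t_0<t_1<\cdots$, including its endpoints, into $O(m\upsilon)$ pieces on each of which $\phi$ varies by at most $1/m$. Put
\[
\tilde\phi(s)=\phi(t_0)+\sum_{i\ge1}\big(\phi(t_i)-\phi(t_{i-1})\big)\,\sigma(m(s-t_i)).
\]
Extend $\phi$ by constants outside the interval. If the sigmoids are replaced by steps, the resulting function is within $1/m$ of $\phi$ everywhere. The function $\tilde\phi$ is its average under a logistic shift of mean absolute value $O(1/m)$. Hence $|\tilde\phi-\phi|=O(1/m)$. The queries $m(w-t_ie_d)$, where $e_d$ is the last basis vector, give $\sum_j\tilde\phi(\ip{x_j}w)$ to within $2E\upsilon$.
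\end{proof}

\begin{lemma} \label{lmm:avg}
Let $H(\xi)$ be $\xi$ or $\xi\xi^\top-I$, and let $\varphi:\real^d\to\real$ have polynomially bounded $\Ex\,\varphi(\xi)^4$. For a polynomial $N$, w.h.p.\ the following holds simultaneously for all real $\varepsilon_1,\dots,\varepsilon_N$:
\[
\norm[\Big]{\frac1N\sum_{i=1}^N(\varphi(\xi_i)+\varepsilon_i)H(\xi_i)-\Ex[\varphi(\xi)H(\xi)]}_\Fr\le\gamma+2\Big(\frac1N\sum_{i=1}^N\varepsilon_i^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $\Ex\ip{H(\xi)}A^2\le2\norm A_\Fr^2$ for every $A$. Apply Chebyshev's inequality to the empirical means of $\varphi H$ and of $H\otimes H$. W.h.p., the first is within $\gamma$ of its expectation, and $\frac1N\sum_i\ip{H(\xi_i)}A^2\le4\norm A_\Fr^2$ for all $A$. The Cauchy--Schwarz inequality then bounds the contribution of the $\varepsilon_i$.
\end{proof}

Because the bound holds for all $\varepsilon_i$ at once, the client's adaptivity plays no role. We also use two identities, obtained by Gaussian integration by parts and by a direct Gaussian integral:
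\begin{equation} \label{eq:stein}
\Ex\big[\phi(s+\ip a\xi)(\xi\xi^\top-I)\big]=\Ex\big[\phi''(s+\norm ag)\big]\,aa^\top,
\qquad
\Ex\big[\psi(\ip z\xi)\,\xi\big]=\Gamma(z).
\end{equation}

\section{Proof of Lemma~\ref{lmm:whiten}} \label{app:whiten}

Let $\nu=1/\Ex[g^2/(1+g^2)]$, and define
\[
\phi_1(s)=\nu\ln(1+s^2),\qquad h(r)=\Ex\,\phi_1(\sqrt r\,g),\qquad\beta(r)=rh'(r).
\]
Then $h'(r)=\nu\,\Ex[g^2/(1+rg^2)]=\frac12\Ex\,\phi_1''(\sqrt r\,g)$. This function is positive, decreasing and Lipschitz, with $h'(1)=1$. The function $\beta$ has a positive derivative, $\beta(1)=1$, and $\beta\le\nu$. Consequently,
\begin{equation} \label{eq:h}
h'(r)\ge\min\{1,1/r\}\ge\frac1{1+r},
\qquad\text{and}\qquad
|\sqrt r-1|=O\big(|\sqrt{\beta(r)}-1|\big)\ \text{ for }r\le2 .
\end{equation}

\subsection{Finding $W$}

Let $\mu=1/(4d\kappa^2)$. For an invertible $W$, write $a_j=W^\top x_j$, $r_j=\norm{a_j}^2$ and $\alpha_j=h'(r_j)$. Define
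\[
\Psi(W)=\sum_jh(r_j)+\mu\norm W_\Fr^2-\ln\det(\mu W^\top W),
\qquad
G=\sum_j\alpha_ja_ja_j^\top+\mu W^\top W-I .
\]
Since $t-\ln t\ge t/2$, we have $\Psi(W)\ge\mu\norm W_\Fr^2/2$. Also $\Psi(I)\le\Psi_0$, where $\Psi_0=mh(2)+1+d\ln(1/\mu)$.

Suppose that $\Psi(W)\le\Psi_0$, so that $\norm W\le e^{O(\Lambda)}$. W.h.p., Lemma~\ref{lmm:sum} evaluates $\sum_j\phi_1(\ip{x_j}{W\xi_i})$ for all samples $\xi_i$ with $\upsilon=O(\Lambda)$. Lemma~\ref{lmm:avg} and \eqref{eq:stein} then give a symmetric $\hat G$ with $\norm{\hat G-G}_\Fr\le F_0$, for a known $F_0=O(F)$ with $F_0\ge1$.

For a symmetric $A$ with $\norm A_\Fr=1$, the function $s\mapsto\Psi(We^{sA/2})$ has derivative $\ip GA$ at $0$. As $h$ is concave, its second derivative on $[0,1]$ is at most
\[
\sum_j\beta(a_j^\top e^{sA}a_j)+e\mu\norm W_\Fr^2\le\nu m+2e\Psi_0=:L_0 .
\]
The server starts at $W=I$ and stops as soon as $\norm{\hat G}_\Fr<2F_0$. Otherwise it takes $A=-\hat G/\norm{\hat G}_\Fr$ and replaces $W$ by $We^{A/(2L_0)}$. Here $\ip GA\le-F_0\le-1$, so $\Psi$ falls by at least $1/(2L_0)$. The server therefore stops within $2L_0\Psi_0$ steps, and then $\norm G_\Fr\le3F_0$. Fix this $W$.

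\subsection{Proof of (a) and (b)}

Let $P=(I+G)^{1/2}$, $Y=P-I$, and $z_j=\sqrt{\alpha_j}\,P^{-1}a_j$. Then $\sum_jz_jz_j^\top\preceq I$. For $s\ge0$, both $|s-1|$ and $(s-1)^2$ are at most $|s^2-1|$. Thus $\norm Y_\Fr$ and $\norm{Y^2}_\Fr$ are $O(F)$, and
\begin{equation} \label{eq:az}
\sum_j\norm{\sqrt{\alpha_j}\,a_j-z_j}^2=\sum_j\norm{Yz_j}^2=O(F^2).
\end{equation}
We have $\norm{\sqrt{\alpha_j}\,a_j}^2=\beta(r_j)$ and $\norm{z_j}\le1$. Since $\beta(2)>1$, only $O(F^2)$ records have $r_j>2$. Set $J=\{j\in\Iso:r_j\le2\}$. Isolated vectors are linearly independent, so $|J|\le d$.

Let $\Sigma=\sum_j\alpha_jx_jx_j^\top+\mu I$, so that $P^2=W^\top\Sigma W$. For $j\in J$, take a unit vector $u$ that is orthogonal to the other feature vectors and has $\ip{x_j}u\ge1/\kappa$. As $\alpha_j\ge1/2$,
\[
\norm{z_j}^2=\alpha_jx_j^\top\Sigma^{-1}x_j\ge\frac{\alpha_j\ip{x_j}u^2}{u^\top\Sigma u}=\frac{\alpha_j\ip{x_j}u^2}{\alpha_j\ip{x_j}u^2+\mu}\ge1-\frac1{2d}.
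\]
So the matrix with rows $z_j$ ($j\in J$) has singular values $s_i\le1$ with $\sum_i(1-s_i^2)\le1/2$. Replace them by 1. The new rows $q_j$ form an orthonormal basis of $U=\mathrm{span}\{z_j:j\in J\}$. The components in $U$ of the remaining $z_i$ have total squared norm at most $|J|-\sum_{j\in J}\norm{z_j}^2\le1/2$. For $i\notin J$, let $q_i$ be the projection of $z_i$ onto $U^\perp$. The vectors $q_i$ satisfy (a), and $\sum_i\norm{q_i-z_i}^2\le1$.

By \eqref{eq:az}, $\sum_i\norm{\sqrt{\alpha_i}\,a_i-q_i}^2=O(F^2)$. Set $\rho_i=\sqrt{\alpha_i}$ for $i\notin J$. For $j\in J$, we have $|\sqrt{\beta(r_j)}-1|\le\norm{\sqrt{\alpha_j}\,a_j-q_j}$. Then \eqref{eq:h} gives
\[
\norm{a_j-q_j}\le|\sqrt{r_j}-\sqrt{\beta(r_j)}|+\norm{\sqrt{\alpha_j}\,a_j-q_j}=O\big(\norm{\sqrt{\alpha_j}\,a_j-q_j}\big).
\]
This proves (b).

\subsection{Proof of (c)}

Let $\phi_2(s)=-4\sqrt\pi\,\Pr[g\le s]$, which has total variation $O(1)$. Differentiating $\Ex\,\phi_2(s+\sqrt r\,g)=\phi_2(s/\sqrt{1+r})$ twice gives
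\[
\Ex\,\phi_2''(s+\sqrt{r_j}\,g)=\alpha_jc_j(s),
\qquad\text{where}\quad
c_j(s)=\frac2{(1+r_j)\alpha_j}\,\psi\Big(s\sqrt{\frac2{1+r_j}}\Big).
\]
By \eqref{eq:h}, $|c_j|\le2$, and $c_j$ is $3\sqrt{\alpha_j}$-Lipschitz. Set $\psi_i(s)=c_i(s/\rho_i)$ for $i\notin J$.

Apply Lemmas~\ref{lmm:sum} and~\ref{lmm:avg} to $\sum_j\phi_2(\ip{x_j}{v+W\xi})$. By \eqref{eq:stein}, the resulting estimate $\hat M(v)$ is within $O(E)$ of $PAP$, where $A=\sum_jc_j(\ip{x_j}v)z_jz_j^\top$ has $\norm A\le2$. In an eigenbasis of $Y$, with eigenvalues $\lambda_i$,
\[
\norm{YAY}_\Fr^2=\sum_{i,k}\lambda_i^2\lambda_k^2A_{ik}^2\le\sum_i\lambda_i^4\sum_kA_{ik}^2\le4\norm{Y^2}_\Fr^2 .
\]
Hence $PAP-A=YA+AY+YAY$ has Frobenius norm $O(F)$. Replacing every $z_j$ by $q_j$ changes $A$ by at most 4 in that norm. Finally, $s\psi'(s)$ is bounded and $c_j=\psi$ when $r_j=1$. So for $j\in J$ we have $\sup_s|c_j(s)-\psi(s)|=O(|r_j-1|)=O(\norm{a_j-q_j})$. By (b), replacing these $c_j$ by $\psi$ costs $O(F)$. The result is $M(v)$. \qed

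\section{Proof of Lemma~\ref{lmm:separate}} \label{app:separate}

\subsection{Soft Spectral Splitting}

Let $k=\Theta(\log(2md\Lambda))=O(\Lambda)$, with a large constant. For $1\le t\le k$, the server computes $\hat M(W\xi_t)$ and clips its eigenvalues to $[-2,2]$. Call the result $M_t$, and compare it with
\[
M_t^*=\sum_i\psi_i(\ip{q_i}{\xi_t})\,q_iq_i^\top .
\]
By Lemma~\ref{lmm:whiten}(a), $\norm{M_t^*}\le2$ and $\norm{M(W\xi_t)-M_t^*}_\Fr^2\le9\sum_i\ip{\rho_iW^\top x_i-q_i}{\xi_t}^2$. By the chi-squared tail bound, w.h.p.\ every $i$ satisfies $\sum_t\ip{\rho_iW^\top x_i-q_i}{\xi_t}^2\le2k\norm{\rho_iW^\top x_i-q_i}^2$. Clipping is the Frobenius projection onto a convex set containing $M_t^*$. Lemma~\ref{lmm:whiten}(b,c) therefore gives
\begin{equation} \label{eq:Mt}
\sum_t\norm{M_t-M_t^*}_\Fr=O(kF).
\end{equation}

Let $\chi(s)=\cos(\pi s/2)$ for $|s|\le1$, and $\chi(s)=0$ otherwise. On $[-20,20]$, the curve $s\mapsto(\chi(s-p))_{p=-20}^{20}$ stays on the unit sphere and has speed $\pi/2$. For a {\em code} $\omega\in\{-20,\dots,20\}^k$, put
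\[
K_{t,p}=\chi(10M_t-pI),\qquad\Pi_\omega=K_{k,\omega_k}\cdots K_{1,\omega_1}.
\]
Define $K^*_{t,p}$ and $\Pi^*_\omega$ from $M_t^*$ in the same way. There are polynomially many codes. We have $\sum_pK_{t,p}^2=I$, hence $\sum_\omega\Pi_\omega^\top\Pi_\omega=I$, and likewise with stars.

Symmetric matrices $A,A'$ with orthonormal eigenpairs $(\lambda_a,v_a)$ and $(\lambda'_b,v'_b)$ satisfy, for every function $\varphi$,
\[
\norm{\varphi(A)-\varphi(A')}_\Fr^2=\sum_{a,b}\ip{v_a}{v_b'}^2\big(\varphi(\lambda_a)-\varphi(\lambda_b')\big)^2 .
\]
It follows that $\sum_p\norm{K_{t,p}-K^*_{t,p}}_\Fr^2\le(5\pi)^2\norm{M_t-M_t^*}_\Fr^2$. Now expand
\[
\Pi_\omega-\Pi^*_\omega=\sum_tK_{k,\omega_k}\cdots K_{t+1,\omega_{t+1}}\,(K_{t,\omega_t}-K^*_{t,\omega_t})\,K^*_{t-1,\omega_{t-1}}\cdots K^*_{1,\omega_1}.
\]
When the squared Frobenius norm of the $t$-th term is summed over $\omega$, the outer factors drop out one at a time, leaving $\sum_p\norm{K_{t,p}-K^*_{t,p}}_\Fr^2$. The triangle inequality and \eqref{eq:Mt} yield
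\begin{equation} \label{eq:hybrid}
\sum_\omega\norm{\Pi_\omega-\Pi^*_\omega}_\Fr^2=O(k^2F^2).
\end{equation}

For $j\in J$, define
\[
\theta_j=\big(10\,\psi(\ip{q_j}{\xi_t})\big)_{t=1}^k,\qquad
\pi_j(\omega)=\prod_t\chi(\theta_{j,t}-\omega_t),\qquad
\N_j=\{\omega:\norm{\omega-\theta_j}_\infty\le2\}.
\]
Then $\sum_\omega\pi_j(\omega)^2=1$. As $q_j$ is an eigenvector of every $M_t^*$,
\[
\Pi_\omega^*=\pi_j(\omega)\,q_jq_j^\top+R_{j,\omega},\qquad\text{where }R_{j,\omega}=\Pi_\omega^*(I-q_jq_j^\top).
\]
The matrices $R_{j,\omega}$ depend only on the values $\ip{q_i}{\xi_t}$ with $i\ne j$, so they are independent of $\theta_j$. Moreover, $\sum_\omega\norm{R_{j,\omega}}_\Fr^2\le d$.

The function $\psi$ is odd and exceeds $0.7$ on $[1,2]$, and $\Pr[1\le g\le2]>0.13$. So $10\psi(g)$ lies in any given interval of length 8 with probability at most $0.87$. Hence two sets $\N_j$ intersect with probability at most $0.87^k$, and $\Ex\sum_{\omega\in\N_j}\norm{R_{j,\omega}}_\Fr^2\le0.87^kd$. W.h.p., the sets $\N_j$ are disjoint and each of these sums is at most $\gamma^2/4$. By \eqref{eq:hybrid} and Lemma~\ref{lmm:whiten}(b), all but $O(k^2F^2/\gamma^2)=O(F^2\Lambda^4)$ records $j\in J$ then satisfy
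\begin{equation} \label{eq:good}
\sum_{\omega\in\N_j}\norm{\Pi_\omega-\pi_j(\omega)q_jq_j^\top}_\Fr^2\le\gamma^2
\qquad\text{and}\qquad
\norm{W^\top x_j-q_j}\le\gamma .
\end{equation}

\subsection{Choosing the Handles}

A {\em cube} is a set of codes of the form $\omega+\{0,1\}^k$. For a cube $\C$, let $\Pi_\C$ be the vertical stack of the matrices $\Pi_\omega$ with $\omega\in\C$, and define $\Pi^*_\C$ likewise. Call $\C$ {\em heavy} if $\norm{\Pi_\C}\ge1-\gamma$. The server greedily picks a maximal family $\{\C_l:l\in T\}$ of disjoint heavy cubes, and lets $u_l$ be a top right singular vector of $\Pi_{\C_l}$. Then
\[
(1-\gamma)^2\sum_lu_lu_l^\top\preceq\sum_l\Pi_{\C_l}^\top\Pi_{\C_l}\preceq I .
\]

Suppose that $j$ satisfies \eqref{eq:good}. The cube $\lfloor\theta_j\rfloor+\{0,1\}^k$ contains the support of $\pi_j$, so it is heavy. It therefore meets a chosen cube $\C_l$, which must lie in $\N_j$. Match $j$ with $l$. Distinct records get distinct handles, because the sets $\N_j$ are disjoint. By \eqref{eq:good}, $\Pi_{\C_l}$ is within $\gamma$ of a matrix whose rows are multiples of $q_j^\top$. We have $u_l=\Pi_{\C_l}^\top u'/\norm{\Pi_{\C_l}}$ for a unit vector $u'$, so $u_l$ is within $\gamma/(1-\gamma)$ of the line through $q_j$. Thus $u_l$ is within $2\gamma$ of $q_j$ or of $-q_j$.

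To bound $|T|$, set aside the cubes with $\norm{\Pi_{\C_l}-\Pi^*_{\C_l}}_\Fr>0.1$. By \eqref{eq:hybrid}, there are $O(k^2F^2)$ of them. For each remaining cube, $A_l=\Pi_{\C_l}^{*\top}\Pi^*_{\C_l}$ has norm greater than $1/2$, and $\sum_lA_l\preceq I$. All $A_l$ are block diagonal. The blocks are the lines through $q_j$ ($j\in J$), the span of the other $q_i$, and the orthogonal complement of all $q_i$. On each line, at most one $A_l$ exceeds $1/2$. On the second block, at most $2(m-|J|)$ do, by taking traces. On the last block, only the cube containing the zero code does. Hence $|T|\le2m-|J|+1+O(k^2F^2)=2m-|\Iso|+O(F^2\Lambda^2)$.

\subsection{Probes and Signs}

To probe $V$, the server draws $\xi_1,\dots,\xi_N$ and computes
\[
o_l=\frac1N\sum_{i=1}^N\big(u_l^\top\hat M(V\xi_i)\,u_l\big)\,\xi_i .
\]
If $l$ is matched with $j$, then $u_l^\top M(v)u_l$ is within $8\gamma$ of $q_j^\top M(v)q_j=\psi(\ip{x_j}v)$, because $\norm{M(v)}\le2$. The errors $D_i=\hat M(V\xi_i)-M(V\xi_i)$ satisfy
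\[
\sum_l(u_l^\top D_iu_l)^2\le\sum_l\norm{D_iu_l}^2\le2\norm{D_i}_\Fr^2=O(F^2).
\]
Lemma~\ref{lmm:avg} and \eqref{eq:stein} now give (b), with $\zeta_l^2=\frac4N\sum_i(u_l^\top D_iu_l)^2$.

Probes do not depend on the signs of the $u_l$. To fix the signs, the server probes $W$ and negates $u_l$ whenever $\ip{u_l}{o_l}<0$. For a matched pair, \eqref{eq:good} gives $\ip{q_j}{\Gamma(W^\top x_j)}\ge1/2$. So if $\zeta_l\le0.1$, we obtain $\norm{u_l-q_j}\le2\gamma$, and hence $\norm{u_l-W^\top x_j}\le3\gamma$. Remove the other $O(F^2)$ pairs from the matching. This proves (a). \qed

\section{Proof of Lemma~\ref{lmm:zoom}} \label{app:zoom}

The idea is to probe with a large matrix that annihilates the current estimates of a random subset of the handles. For those handles, the probe returns a magnified copy of the estimation error.

\subsection{The Procedure}

Taking traces in Lemma~\ref{lmm:separate} gives $|T|\le2d$. Let $W_0$ be $W$ with its singular values below $\gamma$ raised to $\gamma$. Put $\delta_t=6\gamma\cdot2^{-t}$ and $p=1/800$. Choose $t^*=O(\Lambda)$ with $6\cdot2^{-t^*}\sqrt{1+2dt^*}\le\eta/10$.

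The server works in {\em passes}. At the start of a pass, every unfinished handle is {\em active} and has the estimate $b_l=(1-\gamma)u_l$. Let $B$ be the matrix whose rows are the active estimates. Round $t=0,\dots,t^*-1$ of the pass consists of five steps.
\begin{enumerate}
\item Draw $N=\Theta(\Lambda)$ sets $S$, each containing every active handle independently with probability $p$. Let $P_S$ be the orthogonal projection onto $\{b_l:l\in S\}^\perp$. Probe $W_tP_S/(10\delta_t)$, obtaining vectors $o_l^S$ with error terms $\zeta_l^S$.
\item Let $\hat e_l$ be the average of $10\delta_to_l^S$ over the sets $S\ni l$, projected onto the ball of radius $\delta_t$.
\item Let $b_l'$ be the projection of $b_l+\hat e_l$ onto the ellipsoid $\mathcal K_t=\{b:\norm{W_t^{-\top}b}\le1/\gamma\}$. Let $B'$ have rows $b_l'$.
\item Let $C\succ0$ be such that $C^{-2}$ is $B'^\top B'$ with its eigenvalues below 1 raised to 1. Set $B\leftarrow B'C$ and $W_{t+1}=W_tC$.
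\item Suspend until the next pass every handle with $\norm{b_l}<1-25\gamma$.
\end{enumerate}
A handle that is still active after the last round is {\em finished}. Its output is $W_{t^*}^{-\top}b_l$ divided by its last coordinate, if that coordinate is nonzero.

\subsection{Invariants}

The facts in this subsection hold whatever the probes return. At the start of each round,
\[
\norm B\le1,\qquad\norm{b_l}\ge1-25\gamma,\qquad b_l\in\mathcal K_t .
\]
These hold at the start of a pass. Step 4 clips the singular values of $B'$ at 1, and it satisfies $W_{t+1}^{-\top}Cb_l'=W_t^{-\top}b_l'$. So they are preserved.

Since $\norm C\le1$, we have $\norm{W_t}\le\norm{W_0}$, and all probed matrices have norm $e^{O(\Lambda)}$. Since $C^{-2}\preceq I+B'^\top B'$,
\[
W_{t+1}^{-\top}W_{t+1}^{-1}\preceq W_t^{-\top}W_t^{-1}+\sum_l(W_t^{-\top}b_l')(W_t^{-\top}b_l')^\top .
\]
By induction,
\begin{equation} \label{eq:Winv}
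\norm{W_t^{-1}}\le\sqrt{1+2dt}\,/\gamma .
\end{equation}

Suppose that a pass starts with $n_0$ handles. Projections onto convex sets are non-expansive, and $B'C$ is the Frobenius projection of $B'$ onto the unit ball of the operator norm. So round $t$ moves $B$ by at most $\delta_t\sqrt{n_0}$ in Frobenius norm. If suspended rows are kept frozen, the total movement in the pass is at most $12\gamma\sqrt{n_0}$. Each suspended row has moved by more than $24\gamma$. Thus at most $n_0/4$ handles are suspended, and there are $O(\Lambda)$ passes.

\subsection{The Random Sets}

By Chernoff's bound, w.h.p.\ in every round each active handle lies in at least $pN/2$ of the sets, and each pair of handles lies in at most $2p^2N$ of them.

We also use the matrix Chernoff bound \cite[Theorem 1.1]{t12}, in the following form. {\em If $X_l$ are independent positive semidefinite $D\times D$ matrices with $\norm{X_l}\le r$ and $\norm{\sum_l\Ex X_l}\le p$, then $\Pr[\norm{\sum_lX_l}\ge s]\le D(ep/s)^{s/r}$ for all $s\ge p$.}

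Let $v_l$ be the columns of $(I-BB^\top)^{1/2}$. Then $\norm{v_l}^2=1-\norm{b_l}^2\le50\gamma$ and $\sum_lv_lv_l^\top\preceq I$. Let $B_S$ consist of the rows of $B$ in $S$. Then $\norm{I-B_SB_S^\top}=\norm{\sum_{l\in S}v_lv_l^\top}$, which exceeds $1/2$ with probability at most $2d(2ep)^{1/(100\gamma)}$. For small $c_0$, w.h.p.\ all the $O(\Lambda^3)$ sets satisfy
\begin{equation} \label{eq:gram}
B_SB_S^\top\succeq I/2 .
\end{equation}

\subsection{Halving the Error}

Call an active matched handle {\em sound} at time $t$ if
\[
\norm{W_t^\top x_{(l)}-c\,b_l}\le\delta_t\quad\text{for some $c$ with }|c-1|\le4(\delta_0-\delta_t).
\]
At the start of a pass, every active matched handle is sound, because $\sqrt2\gamma+3\gamma+\gamma\le\delta_0$.

Let $l$ be sound at time $t$. Write $a=W_t^\top x_{(l)}=c'b_l+e_l$ with $e_l\perp b_l$. Then $\norm{e_l}\le\delta_t$ and $|c'-c|\le2\delta_t$, so $|c'-1|\le4(\delta_0-\delta_{t+1})$. By \eqref{eq:gram},
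\[
\norm{e_l-P_Se_l}^2\le2\sum_{l'\in S}\ip{b_{l'}}{e_l}^2 .
\]
The term $l'=l$ vanishes, and any other $l'$ belongs to at most a $4p$ fraction of the sets containing $l$. As $\norm B\le1$, the right side averages to at most $8p\norm{e_l}^2$ over these sets. Hence $\norm{e_l-P_Se_l}$ averages to at most $0.1\,\delta_t$.

For $S\ni l$ we have $P_Sa=P_Se_l$. The probe therefore estimates $\Gamma(z)$ for $z=P_Se_l/(10\delta_t)$. Here $\norm z\le0.1$, so $\norm{\Gamma(z)-z}\le\norm z^3\le10^{-3}$. By Lemma~\ref{lmm:separate}(b),
\[
\norm{10\delta_to_l^S-P_Se_l}\le(0.01+170\gamma+10\zeta_l^S)\,\delta_t .
\]
Let $\bar\zeta_l$ be the average of $\zeta_l^S$ over the sets $S\ni l$. Then $\sum_l\bar\zeta_l^2\le\frac2{pN}\sum_S\sum_l(\zeta_l^S)^2=O(F^2)$. So all but $O(F^2)$ sound handles have $\bar\zeta_l\le0.01$, and for these $\norm{\hat e_l-e_l}\le0.3\,\delta_t$. Since $a/c'\in\mathcal K_t$ and $\norm C\le1$, their new estimates $Cb_l'$ satisfy
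\[
\norm{W_{t+1}^\top x_{(l)}-c'Cb_l'}\le\norm{a-c'b_l'}\le\norm{e_l-c'\hat e_l}\le(0.3+4\delta_0)\,\delta_t\le\delta_{t+1}.
\]
They are therefore sound at time $t+1$, unless they are suspended.

There are $O(\Lambda^2)$ rounds in total. Hence all but $O(F^2\Lambda^2)$ matched handles are sound when they finish. For such a handle, \eqref{eq:Winv} gives $c\,W_{t^*}^{-\top}b_l=x_{(l)}+\Delta$ with $\norm\Delta\le\eta/10$. Let $\Delta_d$ be the last coordinate of $\Delta$. The output is $(x_{(l)}+\Delta)/(1+\Delta_d)$, and its distance from $x_{(l)}$ is at most $(1+\sqrt2)(\eta/10)/0.9<\eta$. \qed

\end{document}
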